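\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\ds}{\mathsf{d}_s}
\newcommand{\dx}{\mathsf{d}_x}
\newcommand{\ea}{\mathrm{ea}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{On the Dispersion of Joint Source-Channel Coding with Hierarchical Sources: Hardness of Approximation and Entanglement Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the transmission of a memoryless source over a memoryless channel when the receiver must reconstruct both the observed data and a hidden semantic source. All alphabets are finite, and the channel is used once per source symbol. Under regularity conditions, the dispersion of this problem lies between the sum of the channel and source dispersions and twice that sum. Our main result is that it is NP-hard, under randomized reductions, to approximate the dispersion within any constant factor smaller than two. The same holds for the excess-distortion exponent arbitrarily close to the Shannon limit. The channel and source dispersions of the hard instances are known exactly. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the problem has no general second-order formula that can be evaluated in polynomial time. The construction also gives classical memoryless systems in which shared entanglement nearly halves the dispersion and nearly doubles the exponent. The proofs rest on a converse that compares the outputs of an arbitrary block code under two coupled realizations of the channel.
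\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{hierarchical} source is a pair $(S,X)$ of which the encoder sees only $X$. The decoder reconstructs both components, each under its own distortion measure. Liu \emph{et al.} \cite{Liu} introduced this model for data that carry a hidden feature, and found its rate distortion function. Shao \emph{et al.} \cite{Shao} studied its transmission over a noisy channel at finite blocklength, with the aim of bounding the joint excess-distortion probability in a way that is both computable and tight. They give converse and achievability bounds and Gaussian approximations of both. For general sources and channels, the two approximations are not shown to agree.

The neighboring problems suggest that they should agree. Channel coding has a single-letter dispersion $V$ \cite{PPV}. Compression of a hierarchical source has a single-letter dispersion $\tilde V$ \cite{KV16,Yang}. In joint source-channel coding (JSCC) of a directly observed source, the channel and source dispersions add \cite{WIK,KV13}. One therefore expects the dispersion $V+\tilde V$ here, or at worst some other expression that is as easy to evaluate.

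We show that this expectation fails. The hidden source makes the semantic distortion random even when the data and the reconstruction are given. To attain $V+\tilde V$, a code must use a favorable channel realization to compensate for an unfavorable realization of $S$, although the encoder sees neither. Whether a code can do this depends on how the source fits the channel, and we prove that this fit can encode Boolean satisfiability. Long block codes do not remove the difficulty.

\subsection{Main Contributions}
All results concern finite alphabets and one channel use per source symbol. Let $\cV$ denote the operational dispersion.
\begin{itemize}
\item[1)] For systems that are regular in the sense of Definition~\ref{def:reg}, we show that $V+\tilde V\le\cV\le2(V+\tilde V)$ (Theorem~\ref{thm:gen}). This part uses standard methods.
\item[2)] We prove that it is NP-hard, under randomized reductions, to distinguish regular systems with $\cV=V+\tilde V$ from those with $\cV\ge(2-\delta)(V+\tilde V)$, for every fixed $\delta\in(0,1)$ (Theorem~\ref{thm:hard}). In the first case the systems we construct have a second-order optimal symbol-by-symbol code. In the second case no block code improves appreciably on separate coding. The reduction also gives gaps in the limiting excess-distortion probability and in the exponent. By 1), the factor two is the largest possible once $V$ and $\tilde V$ are known.
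\item[3)] We give classical systems in which shared entanglement reduces the dispersion, and increases the exponent near the Shannon limit, by a factor arbitrarily close to two (Theorem~\ref{thm:ent}). This result needs no complexity assumption.
\end{itemize}

\subsection{Related Work}
Besides \cite{Shao}, bounds for JSCC with hierarchical sources appear in \cite{Shi}, which treats exponents. A factor of two between the exponents of joint and separate coding is familiar from \cite{ZAC}. Our symbol-by-symbol codes are instances of the probabilistic matching of \cite{GRV}. The closest converse is that of Kochman, Ordentlich and Polyanskiy \cite{KOP}, who bound the expected distortion by treating two channel realizations as two receivers of a broadcast channel. We borrow this viewpoint. Our bound for the two receivers is different, since it must detect whether a formula is satisfiable.

Barman and Fawzi \cite{BF} proved that the optimal one-shot success probability in channel coding is NP-hard to approximate beyond $1-1/\mathrm{e}$; see \cite{FF} for broadcast channels. That hardness leaves the single-letter capacity and dispersion formulas untouched. Hardness of asymptotic quantities is known for multiterminal problems, such as the multiple access capacity region \cite{LALS} and Wyner's common information \cite{BV}. Leditzky \emph{et al.} \cite{LALS} embed a two-prover game in a channel and obtain both hardness and an entanglement gain. We follow that plan, but there the provers are two senders, whereas here they are alternative states of a single receiver.

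Entanglement is known to help in zero-error channel coding and zero-error source-channel coding \cite{CLMW,Briet}. On the other hand, the usual finite blocklength converses remain valid with non-signaling assistance \cite{Matthews,JK}. From complexity theory we use the results of Feige \cite{Feige} and Raz \cite{Raz}, and the idea of amplifying a gap with a sparse random family of tuples \cite{Zuckerman}.

\subsection{Organization of the Paper}
Section~\ref{sec:model} defines the problem, and Section~\ref{sec:gen} gives the general bounds. Section~\ref{sec:hard} contains the hardness theorem, the construction and the main converse. Section~\ref{sec:ent} treats entanglement. The longer proofs are in the appendices.

\section{Problem Formulation and Important Notations}\label{sec:model}
\subsection{Notations}
We write $[m]=\{1,\dots,m\}$. The logarithm $\log$ and all entropies are in base two, and $h_2$ is the binary entropy function. The standard normal distribution function is $\Phi$, and $Q=1-\Phi$.

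\subsection{System Model}
A \emph{system} consists of a source $P_{SX}$, a channel $W=P_{Z|Y}$, finite-valued nonnegative distortion measures $\ds,\dx$ and a level $\D_x$. The source and the channel are memoryless, and distortions are averaged over the block. An encoder maps $X^n$ to $Y^n$. A decoder maps $Z^n$ to a reconstruction $A^n=(\hat S^n,\hat X^n)$. The quantity of interest is
\[
\epsilon_n(\D)=\min\ \Pb\big[\ds(S^n,\hat S^n)>\D\ \text{ or }\ \dx(X^n,\hat X^n)>\D_x\big],
\]
where the minimum is over all codes. Private or shared randomness does not change it, so we take codes to be deterministic.

In an entanglement-assisted code, the terminals share a finite-dimensional quantum state that is independent of the source. The input $Y^n$ is the outcome of a measurement chosen according to $X^n$, and $A^n$ is the outcome of a measurement chosen according to $Z^n$. The source and the channel remain classical. We denote the infimum over such codes by $\epsilon^{\ea}_n(\D)$.

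\subsection{Important Definitions}
Let $C$ be the capacity of $W$, and let $\bar{\mathsf d}_s(x,\hat s)=\E[\ds(S,\hat s)|X=x]$. For a law $P$ of $X$, the semantic rate distortion function \cite{Liu} is
\[
R(P,\D)=\min\big\{I(X;\hat S,\hat X):\ \E\,\bar{\mathsf d}_s(X,\hat S)\le\D,\ \E\,\dx(X,\hat X)\le\D_x\big\}.
\]

\begin{definition}[Regular system]\label{def:reg}
A system is regular if $P_X$ has full support, $R(P_X,\D_0)=C$ for some $\D_0$, and the following hold.
\begin{itemize}
\item[(1)] $R$ is finite near $(P_X,\D_0)$ and differentiable at that point, with $\lambda=-\partial R/\partial\D>0$. We write $\jmath$ for its gradient in $P$ and set $V_x=\mathrm{Var}[\jmath(X)]$.
\item[(2)] All optimal test channels at $(P_X,\D_0)$ give the same value of $V_h=\lambda^2\,\E\big[(\ds(S,\hat S)-\bar{\mathsf d}_s(X,\hat S))^2\big]$.
\item[(3)] All capacity-achieving input laws give the same variance $V$ of the information density.
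\end{itemize}
\end{definition}
The sum $\tilde V=V_x+V_h$ is the expression for the source dispersion in \cite[Prop.~1]{Yang}. The term $V_h$ is due to the hidden source.

\begin{definition}[Dispersion and exponent]\label{def:disp}
The dispersion and the excess-distortion exponent of a regular system are
\[
\cV=\lim_{c\to\infty}\lim_{n\to\infty}\frac{\lambda^2c^2}{-2\ln\epsilon_n(\D_0+c/\sqrt n)},\qquad
\mathsf E(\D)=\lim_{n\to\infty}-\frac1n\log\epsilon_n(\D).
\]
The quantities $\cV^{\ea}$ and $\mathsf E^{\ea}$ are defined in the same way from $\epsilon_n^{\ea}$.
\end{definition}
The first definition follows \cite{PPV}. We do not assume that the limits exist. Every bound on $\cV$ or $\mathsf E$ below holds for both the upper and the lower limits.

\section{General Converse and Achievability Bounds}\label{sec:gen}
We first determine the range in which the dispersion can lie.

\begin{theorem}\label{thm:gen}
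For a regular system with $V+\tilde V>0$ and every $c>0$,
\begin{align}
\liminf_{n\to\infty}\epsilon_n^{\ea}(\D_0+c/\sqrt n)&\ge Q\Big(\frac{\lambda c}{\sqrt{V+\tilde V}}\Big),\label{eq:conv}\\
\limsup_{n\to\infty}\epsilon_n(\D_0+c/\sqrt n)&\le1-\sup_{\substack{c_1,c_2>0\\c_1+c_2=c}}\Phi\Big(\frac{\lambda c_1}{\sqrt{V+V_x}}\Big)\Phi\Big(\frac{\lambda c_2}{\sqrt{V_h}}\Big),\label{eq:ach}
\end{align}
where a factor with zero denominator equals one. Consequently, both $\cV$ and $\cV^{\ea}$ lie in $[V+\tilde V,\,2(V+\tilde V)]$.
\end{theorem}
The proof is in Appendix~\ref{app:gen}.

\begin{Remark}
The bound \eqref{eq:conv} has the form of the Gaussian approximation of the converse in \cite{Shao}. If $V_h=0$, the two bounds coincide and give the additive law of \cite{WIK,KV13}. The second-order effects in the next two sections therefore require a hidden source.
\end{Remark}

\section{Hardness of the Gaussian Approximation}\label{sec:hard}
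\subsection{Statement of the Result}
Call a regular system \emph{normalized} if $\D_0=\lambda=1$, $V=V_h=1/4$ and $V_x=0$. For such a system, the right sides of \eqref{eq:conv} and \eqref{eq:ach} are $Q(\sqrt2c)$ and $1-\Phi(c)^2$, the latter by log-concavity of $\Phi$. Put
\[
b_n(\D)=\Pb[\mathrm{Bin}(2n,\tfrac12)>n\D],\qquad \mathsf E_0(\D)=1-h_2(\D/2).
\]

\begin{definition}\label{def:two}
A normalized system is \emph{additive} if $b_n(\D)/2\le\epsilon_n(\D)\le b_n(\D)$ for all $n$ and $\D$. It is \emph{$\delta$-separated} if, for all $c>0$ and $1<\D\le4/3$,
\begin{gather}
\liminf_{n\to\infty}\epsilon_n(1+c/\sqrt n)\ge1-\Phi(c)^2-\delta,\label{eq:no1}\\
1-\delta\le\cV\le1,\qquad \mathsf E_0(\D)\le\mathsf E(\D)\le(1+\delta)\mathsf E_0(\D).\label{eq:no2}
\end{gather}
\end{definition}
By \eqref{eq:conv} and binomial estimates, an additive system satisfies, for the same $c$ and $\D$,
\begin{equation}\label{eq:yes}
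\lim_{n\to\infty}\epsilon_n(1+c/\sqrt n)=Q(\sqrt2c),\qquad \cV=\tfrac12,\qquad \mathsf E(\D)=2\mathsf E_0(\D).
\end{equation}

\begin{theorem}[Main theorem]\label{thm:hard}
For every $\delta\in(0,1)$ there is a randomized polynomial-time algorithm that maps a Boolean formula to a system, given by explicit tables of rational numbers. With probability at least $2/3$, the system is normalized and
\begin{itemize}
\item[(1)] it is additive if the formula is satisfiable;
\item[(2)] it is $\delta$-separated if the formula is unsatisfiable.
\end{itemize}
\end{theorem}
The proof is completed in Appendix~\ref{app:hard}. Comparing \eqref{eq:no2} with \eqref{eq:yes} gives the following.

\begin{Corollary}
Fix $1\le\zeta<2$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm outputs a number in $[\cV,\zeta\cV]$ for every normalized system. The same is true of $\mathsf E(\D)$ for each fixed $\D\in(1,4/3]$.
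\end{Corollary}

\subsection{From Formulas to Constraint Structures}\label{sec:struct}
A \emph{constraint system} $\Psi$ is a list of constraints, each involving three distinct Boolean variables and each satisfiable on its own. We require that every variable lie in exactly five constraints, or that every variable lie in exactly two. An \emph{incidence} is a constraint together with one of its variables. In the game of $\Psi$, an incidence is drawn uniformly. One player receives the constraint and assigns its three variables, and the other receives the variable and assigns it. They win if the constraint is satisfied and the answers agree. We use two known facts.
\begin{itemize}
\item There is $\varepsilon_0\in(0,1/6]$ such that it is NP-hard to distinguish satisfiable systems from \emph{far} systems, in which every assignment violates at least a fraction $\varepsilon_0$ of the constraints \cite[Prop.~2.1.2]{Feige}.
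\item There is $\beta>0$ such that, for every far system and every $\ell$, classical players win $\ell$ parallel independent rounds with probability at most $\eta=2^{-\beta\ell}$ \cite{Raz}.
\end{itemize}
Taking disjoint copies preserves both satisfiability and farness, so $\Psi$ may be assumed to be large.

Let $\cG$ be the set of $2\ell$-tuples of incidences. For $g\in\cG$, let $\pi_1(g)$ list the constraints of the first $\ell$ incidences and the variables of the last $\ell$. Let $\pi_2(g)$ list the variables of the first $\ell$ and the constraints of the last $\ell$. The pair $(\pi_1,\pi_2)$ is injective. Each of the two maps is exactly $d_0$-to-one, where $d_0=15^\ell$ or $6^\ell$, and we identify its image with $[N]$, where $N=|\cG|/d_0$.

A \emph{label} is a list of answers to the $2\ell$ questions. There are $q=16^\ell\le d_0^2$ labels. A pair of labels is \emph{admissible} at $g$ if it wins all $2\ell$ rounds. Every $g$ has an admissible pair. If $\Psi$ is far, any two labelings $[N]\to[q]$ give admissible pairs at no more than $\eta|\cG|$ tuples, as one sees by fixing the last $\ell$ incidences.

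Next fix an integer $r\ge3$ and put
\[
j=3+\lceil4r/\beta\rceil,\qquad K=jr,\qquad d=d_0^{\,r+1},\qquad \cK=[K]\times\{1,2\}.
\]
Let $\cE$ be a set of size $Nd$. Draw independent maps $\varphi_0,\dots,\varphi_K:\cE\to\cG$, each uniform among the exactly $d_0^r$-to-one maps. Define
\[
v_*=\pi_1\circ\varphi_0,\qquad v_\kappa=\pi_i\circ\varphi_k\quad\text{for }\kappa=(k,i)\in\cK.
\]
These maps are $d$-to-one onto $[N]$. A vector $a\in[q]^{\cK}$ is \emph{admissible} for $e\in\cE$ if $(a_{k,1},a_{k,2})$ is admissible at $\varphi_k(e)$ for every $k\in[K]$.

\begin{lemma}\label{lem:struct}
There is $\ell_0(r)$ such that the following holds with probability at least $9/10$, whenever $\ell\ge\ell_0(r)$ and $\Psi$ is large enough in terms of $r$ and $\ell$.
\begin{itemize}
\item[(a)] Each pair $(v_*,v_\kappa)$ is at most $d_0^3$-to-one. Any two of the $2K+1$ maps $v_*,v_\kappa$ are jointly at most $(d/d_0)$-to-one.
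\item[(b)] Suppose that $\Psi$ is far. Let $(e_i,a_i)_{i\le m}$ have any joint law with $a_i$ admissible for $e_i$. Independently, let $\kappa_1,\dots,\kappa_m$ be i.i.d.\ uniform on $\cK$. Put $U_i=(\kappa_i,v_{\kappa_i}(e_i))$ and $\alpha_i=a_{i,\kappa_i}$. Then
\begin{equation}\label{eq:ent}
H(e^m|U^m)\le3m\log d_0+(2K+1)H(\alpha^m|U^m).
\end{equation}
\end{itemize}
\end{lemma}
The proof is in Appendix~\ref{app:struct}. For a satisfiable system, in contrast, one can have $H(\alpha^m|U^m)=0$ and $H(e^m|U^m)=(r+1)m\log d_0$.

\subsection{The Source and the Channel}\label{sec:system}
Fix an integer $M\ge2$.

\subsubsection{Observable Source}
The letter $X=(e,\mu,b)$ is uniform on $\cE\times[M]\times\{0,1\}$. It has a \emph{coarse view} $(\kappa,v_\kappa(e),\mu)$ for each $\kappa\in\cK$, and one \emph{fine view} $(*,v_*(e),\mu,b)$. The first entry of a view is its \emph{kind}. The alphabet $\hat{\mathcal X}$ is the set of all views. We set $\dx(x,\hat x)=0$ if $\hat x$ is a view of $x$ and $\dx(x,\hat x)=1$ otherwise, and we take $\D_x=0$.

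\subsubsection{Semantic Source}
Let $S=(\omega,u)$, where $\omega$ is the fine view of $X$ and $u$ is an independent fair bit. In the reconstruction $(\hat\omega,\hat u)$, the entry $\hat\omega$ is a fine view or an erasure, and $\hat u$ is a bit. Its \emph{gain} is $1$ if $\hat\omega=\omega$, $0$ if $\hat\omega$ is an erasure, and $-1$ otherwise. The distortion is $\ds=1-\text{gain}+\one\{\hat u\ne u\}$.

\subsubsection{Channel}
An input is a tuple $(e,a,\mu,b)$ with $a$ admissible for $e$. With probability $1/2$ the channel produces the \emph{fine output} $(*,v_*(e),\mu,b)$. Otherwise it draws $\kappa$ uniformly from $\cK$ and produces the \emph{coarse output} $(\kappa,v_\kappa(e),\xi)$. Here $\xi$ is uniform among the tables $[q]\to[M]$ with $\xi(a_\kappa)=\mu$. A receiver that knows the label $a_\kappa$ can thus read $\mu$ from the table.

A reconstruction block is \emph{valid} if every $\hat x_i$ is a view of $X_i$. Its \emph{score} $\Gamma$ is the sum of the gains if the block is valid, and $-\infty$ otherwise. Let $\tau'$ be the number of $i$ with $\hat u_i\ne u_i$. This variable is $\mathrm{Bin}(n,\frac12)$ and independent of $(X^n,Y^n,Z^n,A^n)$. Both distortion constraints are met exactly when
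\begin{equation}\label{eq:succ}
\Gamma\ge\tau'-n(\D-1).
\end{equation}

\begin{lemma}\label{lem:basic}
Suppose that Lemma~\ref{lem:struct}(a) holds. Then the system is normalized, $\epsilon^{\ea}_n(\D)\ge b_n(\D)/2$ for all $n$ and $\D$, and $\mathsf E(\D)\ge\mathsf E_0(\D)$ for $1<\D\le4/3$. If $\Psi$ is satisfiable, the system is additive.
\end{lemma}
The proof is in Appendix~\ref{app:basic}. In the satisfiable case, each fine output raises the score by one.

\subsection{A Converse for Two Channel Realizations}
For a far system, we show that extra fine outputs are almost useless to a code that is already efficient. Fix a code. Given $X^n$, generate both a fine and a coarse output at every position, independently across positions. For $T\subseteq[n]$, let $Z_T$ consist of the fine outputs on $T$ and the coarse outputs elsewhere. Let $\Gamma(T)$ be the score of the decoder applied to $Z_T$.

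\begin{theorem}[Two-realization converse]\label{thm:two}
For every $\gamma\in(0,1)$ there are $r$, $M$ and $\ell\ge\ell_0(r)$, depending only on $\gamma$, with the following property. Suppose that $\Psi$ is far and that the conclusions of Lemma~\ref{lem:struct} hold. Then there is $s_0$ such that
\begin{equation}\label{eq:two}
\Pb\big[\Gamma(T)\ge|T|-s,\ \ \Gamma(T')\ge|T|+\gamma s\big]\le\gamma
\end{equation}
for all integers $s\ge s_0$, all $n$, all codes, and all $T\subseteq T'\subseteq[n]$ with $|T'\setminus T|\le s$.
\end{theorem}
The proof is in Appendix~\ref{app:two}. It first shows that a decoder which wastes only $O(s)$ bits can confine the labels on $T'\setminus T$ to a short list. By \eqref{eq:ent}, it can then also confine $Z_{T'}$ to a short list. But replacing a coarse view by a fine one reveals at least $(r-2)\log d_0$ new bits about the source, and the list is too short to pay for many replacements.

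\begin{Remark}
The threshold $s_0$ does not depend on $n$. We can therefore use \eqref{eq:two} with $s$ of order $\sqrt n$ for the dispersion, and with $s$ of order $n$ for the exponent.
\end{Remark}

\section{Transmission with Shared Entanglement}\label{sec:ent}
An unsatisfiable constraint system may still have a perfect quantum strategy. Both behaviors in Definition~\ref{def:two} then occur in one system.

\begin{theorem}\label{thm:ent}
For every $\delta\in(0,1)$ there is a normalized, $\delta$-separated system such that $b_n(\D)/2\le\epsilon_n^{\ea}(\D)\le b_n(\D)$ for all $n$ and $\D$. In particular,
\[
\cV^{\ea}=\tfrac12,\qquad\cV\ge1-\delta,\qquad \mathsf E^{\ea}(\D)=2\mathsf E_0(\D)\ge\frac2{1+\delta}\,\mathsf E(\D)\quad(1<\D\le4/3).
\]
\end{theorem}
\begin{IEEEproof}
Let $\Psi$ consist of many disjoint copies of the Mermin--Peres square \cite{Mermin,Peres}. The square has nine variables in a $3\times3$ array, with one parity constraint for each row and each column, and exactly one of the six parities is odd. No assignment satisfies all six, so $\Psi$ is far. Fix maps for which Lemma~\ref{lem:struct} holds. With the parameters of Appendix~\ref{app:hard}, the system is $\delta$-separated. Lemma~\ref{lem:basic} gives the lower bound on $\epsilon_n^{\ea}$.

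The nine variables have $\pm1$-valued observables on $\mathbb C^4$ that commute within each constraint and whose product is the sign prescribed by that constraint \cite{Mermin,Peres}. For each source position, each $k\in[K]$ and each of the $2\ell$ rounds, let the terminals share a maximally entangled state of local dimension four. Given $X=(e,\mu,b)$, the encoder measures the three observables of the constraint in each incidence of each $\varphi_k(e)$. The outcomes define an admissible vector $a$, and the encoder sends $(e,a,\mu,b)$.

A coarse output with $\kappa=(k,i)$ tells the decoder either the constraint or the variable of each incidence of $\varphi_k(e)$. The decoder measures the transposes of the corresponding observables and obtains the encoder's outcomes. It thus learns $a_\kappa$ and $\mu=\xi(a_\kappa)$, and outputs the coarse view and an erasure. On a fine output it uses the fine view for both reconstructions. The score is the number of fine outputs, so \eqref{eq:succ} fails with probability $b_n(\D)$.
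\end{IEEEproof}

\begin{Remark}
By Theorem~\ref{thm:gen}, entanglement cannot reduce the dispersion of a regular system with $V+\tilde V>0$ by a factor larger than two.
\end{Remark}

\section{Conclusion}
For regular finite-alphabet systems, the single-letter dispersions determine the dispersion of JSCC with hierarchical sources within a factor of two. No polynomial-time method guarantees a smaller constant factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and entanglement can gain nearly the whole factor. Efficiently computable tight bounds must therefore rely on special structure. Our instances have large alphabets, zero transition probabilities and an observable distortion level at its minimum. The results do not address the Gaussian example of \cite{Shao}. We also leave open whether the reduction can be made deterministic.

\appendices
\section{Proof of Theorem \ref{thm:gen}}\label{app:gen}
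\emph{Converse.} An assisted code induces a law $P_X^n(x)W^n(z|y)p(y,a|x,z)$ on blocks. The sum $\sum_yp(y,a|x,z)$ does not depend on $x$, and $\sum_ap(y,a|x,z)$ does not depend on $z$. For any law $\nu$ on output blocks and any $F\ge0$, summing over $y$ gives
\begin{equation}\label{eq:ns}
\E\Big[F(X^n,A^n)\frac{\nu(Z^n)}{W^n(Z^n|Y^n)}\Big]\le\max_a\E\,F(X^n,a).
\end{equation}
Take $\nu$ to be the uniform mixture of $(PW)^n$ over input types $P$. Take $F(x,a)=\bar P(x|a)/P_X^n(x)$, where $\bar P$ is the uniform mixture of the memoryless kernels given by conditional types. Let $\hat P_X,\hat P_Y$ be the types of $X^n,Y^n$, and let $\hat I$ be the empirical mutual information of $(X^n,A^n)$. Then $F\ge2^{n\hat I-O(\log n)}$. By Markov's inequality, with probability $1-o(1)$,
\begin{equation}\label{eq:a1}
\hat I\le I(\hat P_Y,W)+\frac{G_c}{\sqrt n}+O\Big(\frac{\log n}n\Big),\qquad
G_c=\frac1{\sqrt n}\sum_{i=1}^n\Big(\log\frac{W(Z_i|Y_i)}{\hat P_YW(Z_i)}-I(\hat P_Y,W)\Big).
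\end{equation}
Put $G_x=\sqrt n\langle\jmath,\hat P_X-P_X\rangle$ and $G_h=\lambda\sqrt n\,\big(\ds(S^n,\hat S^n)-\bar{\mathsf d}_s(X^n,\hat S^n)\big)$. The three variables $G_x,G_c,G_h$ have mean zero and bounded variance. If both distortion constraints are met, differentiability gives
\begin{equation}\label{eq:a2}
\hat I\ge R\Big(\hat P_X,\D_0+\frac{c-G_h/\lambda}{\sqrt n}\Big)=C+\frac{G_x+G_h-\lambda c+o_P(1)}{\sqrt n}.
\end{equation}
Outside an event of probability $o(1)$, success therefore implies $G_x+G_h-G_c\le\lambda c+o(1)$ and the following two conditions.
\begin{itemize}
\item[(i)] $I(\hat P_Y,W)\ge C-n^{-1/4}$.
\item[(ii)] $\|\hat P_X-P_X\|\le n^{-1/4}$, $\hat I\le C+n^{-1/4}$, $\bar{\mathsf d}_s\le\D_0+n^{-1/4}$ and $\dx\le\D_x$.
\end{itemize}
By compactness and regularity, the variance of $G_c$ given $(X^n,Y^n)$ tends to $V$ uniformly under (i). Likewise, the variance of $G_h$ given $(X^n,Y^n,Z^n,A^n)$ tends to $V_h$ uniformly under (ii). Here we use that the conditional information variance is continuous in the input law; the third moments are also uniformly bounded \cite{PPV}.

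Replace $G_c$ by an independent $\mathcal N(0,V)$ variable when (i) fails, and $G_h$ by an independent $\mathcal N(0,V_h)$ variable when (ii) fails. Apply the Berry--Esseen theorem under the two conditionings, or Chebyshev's inequality if a limiting variance is zero. The modified triple then converges to independent normal variables with variances $V_x,V,V_h$. This proves \eqref{eq:conv}.

\emph{Achievability.} We use \cite[Thm.~4]{LA} with a zero-one distortion measure. It states that for any sets $B(x)$ of reconstruction blocks, any law $P_A$ on such blocks and any input law, there is a code with
\begin{equation}\label{eq:LA}
\Pb[A^n\notin B(X^n)]\le\E\Big[\big(1+P_A(B(X^n))\,2^{\imath(Y^n;Z^n)}\big)^{-1}\Big].
\end{equation}
On the right, $\imath$ is the information density and $(Y^n,Z^n)$ is independent of $X^n$. We use an i.i.d.\ capacity-achieving input.

For a source type $P$ within $n^{-1/4}$ of $P_X$, take an optimal test channel at $(P,\D_0+c_1/\sqrt n)$. Round the joint counts down, and give the remainder for each letter $x$ to a reconstruction that minimizes $\dx(x,\cdot)$. This preserves the observable constraint. It changes $\bar{\mathsf d}_s$ by $O(1/n)$ and the mutual information by $O(\log n/n)$. Let $B(x)$ be the resulting conditional type class, and let it be empty for the other source types. With $P_A$ the uniform mixture of i.i.d.\ laws over types,
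\[
-\log P_A(B(X^n))\le nC+\sqrt n\,(G_x-\lambda c_1+o_P(1)).
\]
By \eqref{eq:LA}, $A^n\in B(X^n)$ with probability at least $\Phi(\lambda c_1/\sqrt{V+V_x})-o(1)$. All limit points of the chosen joint types are optimal at $(P_X,\D_0)$. Given any such pair $(X^n,A^n)$, the semantic constraint therefore holds with probability at least $\Phi(\lambda c_2/\sqrt{V_h})-o(1)$. This proves \eqref{eq:ach}.

Finally, let $c_1:c_2$ approach $\sqrt{V+V_x}:\sqrt{V_h}$. This gives $\cV\le(\sqrt{V+V_x}+\sqrt{V_h})^2\le2(V+\tilde V)$. The remaining bounds follow from \eqref{eq:conv} and $\epsilon_n^{\ea}\le\epsilon_n$.

\section{Proof of Lemma \ref{lem:struct}}\label{app:struct}
\emph{Step 1: part (a).} Three given elements of $\cE$ have the same image under $\varphi_k$ with probability at most $|\cG|^{-2}$. Hence all pairs $(\varphi_k,\varphi_{k'})$ with $k\ne k'$ are at most two-to-one, except with probability $(K+1)^2d_0^{3r}/|\cG|$. Two maps $v$ built from different $\varphi_k$ are then jointly at most $2d_0^2$-to-one, and $2d_0^2\le d_0^3\le d/d_0$. Two maps built from the same $\varphi_k$ determine $\varphi_k$, so they are jointly $(d/d_0)$-to-one.

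\emph{Step 2: expansion.} We claim that, with probability tending to one as $|\cG|\to\infty$, every $\mathcal H\subseteq\cG$ with $|\mathcal H|\le K\eta|\cG|$ satisfies
\begin{equation}\label{eq:exp}
\big|\{e:\ \varphi_k(e)\in\mathcal H\text{ for at least $j$ indices }k\in[K]\}\big|\le|\mathcal H|.
\end{equation}
For $|\mathcal H|=h\ge1$, take a union bound over $\mathcal H$, over $h$ elements of $\cE$, and over $j$ indices for each element. The failure probability is at most
\[
\binom{|\cG|}h\binom{d_0^r|\cG|}h2^{Kh}\Big(\frac h{|\cG|}\Big)^{jh}\le\Big[2^{K+3}d_0^r\Big(\frac h{|\cG|}\Big)^{j-2}\Big]^h.
\]
Since $d_0\le2^{4\ell}$, the choice of $j$ gives $d_0^r\eta^{j-3}\le1$. The bracket is thus at most $2^{K+3}K^{j-2}\eta$. Choose $\ell_0(r)$ so that this is at most $1/2$ and $d_0\ge2K$. Each term tends to zero as $|\cG|\to\infty$, and dominated convergence proves the claim. From now on, assume \eqref{eq:exp} and let $\Psi$ be far.

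\emph{Step 3: fixed labelings.} Fix maps $\sigma_\kappa:[N]\to[q]$ for $\kappa\in\cK$. Let $\cE_\sigma$ be the set of $e$ for which $(\sigma_\kappa(v_\kappa(e)))_\kappa$ is admissible. The union of the sets $\varphi_k(\cE_\sigma)$, $k\in[K]$, has size at most $K\eta|\cG|$.

For nonempty $\mathcal F\subseteq\cE_\sigma$, let $\mathcal H$ be the set of $g$ such that, for some $k\in[K]$, more than $K$ elements of $\mathcal F$ have $\varphi_k(e)=g$. Then $|\mathcal H|<|\mathcal F|$ and \eqref{eq:exp} applies. So some $e\in\mathcal F$ has $\varphi_k(e)\in\mathcal H$ for fewer than $j$ indices $k$. Mark $(e,k)$ for all the other indices and delete $e$ from $\mathcal F$. Start with $\mathcal F=\cE_\sigma$ and repeat until $\mathcal F$ is empty.

For each $(k,g)$, at most $K$ marked pairs $(e,k)$ have $\varphi_k(e)=g$, since at most $K$ such elements remained when the first was marked. For any law of $e$ on $\cE_\sigma$ and $\kappa=(k,i)$, we obtain
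\[
H(e|v_\kappa)\le\log d_0+H(e|\varphi_k(e))\le\log d_0+1+\log K+\Pb[(e,k)\text{ is unmarked}]\,r\log d_0.
\]
The last probability averages to at most $j/K=1/r$ over $k$. Hence
\begin{equation}\label{eq:fixed}
\frac1{2K}\sum_{\kappa}H(e|v_\kappa)\le3\log d_0.
\end{equation}

\emph{Step 4: random labels.} Let $(e,a)$ be any random admissible pair. Let $\Pi$ be the law on labelings under which the entries $\sigma_\kappa(v)$ are independent, each having the law of $a_\kappa$ given $v_\kappa(e)=v$. The law of an entry is arbitrary if this event has probability zero. Given $(e,a)$, draw $\sigma$ from $\Pi$ conditioned on $\sigma_\kappa(v_\kappa(e))=a_\kappa$ for all $\kappa$. Then $e\in\cE_\sigma$, and
\[
I(e;\sigma)\le\E\,D(P_{\sigma|e,a}\|\Pi)=\sum_\kappa H(a_\kappa|v_\kappa).
\]
Also $H(e|v_\kappa)\le H(e|v_\kappa,\sigma)+I(e;\sigma)$, because $v_\kappa$ is a function of $e$. Apply \eqref{eq:fixed} conditionally on $\sigma$. For $\kappa$ uniform and independent of $(e,a)$, the result is
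\begin{equation}\label{eq:single}
H(e|\kappa,v_\kappa)\le3\log d_0+2K\,H(a_\kappa|\kappa,v_\kappa).
\end{equation}

\emph{Step 5: blocks.} Condition on $(U_{i'})_{i'\ne i}$ and $\alpha^{i-1}$. The variable $\kappa_i$ remains uniform and independent of $(e_i,a_i)$, so \eqref{eq:single} gives
\[
H(e_i|U^m,\alpha^m)\le H(e_i|U^m,\alpha^{i-1})\le3\log d_0+2K\,H(\alpha_i|U^m,\alpha^{i-1}).
\]
Sum over $i$ and use $H(e^m|U^m)\le H(\alpha^m|U^m)+\sum_iH(e_i|U^m,\alpha^m)$. This gives \eqref{eq:ent}.

\section{Proof of Lemma \ref{lem:basic}}\label{app:basic}
\emph{A counting bound.} For a reconstruction block, let $J$ be the set of positions at which $\hat x_i$ is fine. Let $G$ be the total gain outside $J$, so that $\Gamma\le|J|+G$. A fixed coarse view is a view of $X$ with probability $1/(NM)$, and a fixed fine view with probability $1/(2NM)$. Given a coarse view, a guess of the fine view is correct with probability $p\le1/(2d_0)$, by Lemma~\ref{lem:struct}(a). Then $p\vartheta+(1-p)/\vartheta\le1$ for $1\le\vartheta\le d_0$. Hence every fixed reconstruction block satisfies
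\begin{equation}\label{eq:count}
\E\big[\one\{\text{valid}\}\,\vartheta^{G}\big]\le(NM)^{-n}2^{-|J|}\qquad(1\le\vartheta\le d_0).
\end{equation}
In particular, $\E\,2^{\Gamma}\le(NM)^{-n}$.

\emph{Normalization.} Let $\nu_0$ be the equal mixture of the uniform laws on fine and on coarse outputs. It is the output law when $(e,\mu,b)$ is uniform and $a$ is a function of $e$. Wherever $W(z|y)>0$, the ratio $W(z|y)/\nu_0(z)$ is $2NM$ for fine $z$ and $NM$ for coarse $z$. So $\nu_0$ is the capacity-achieving output law, $C=\log(NM)+1/2$ and $V=1/4$.

The bound $\E\,2^\Gamma\le(NM)^{-1}$ for $n=1$ says that $\sum_x2^{\Gamma}\le2d$ for every reconstruction letter. By Gibbs' inequality, $H(X|A)+\E\,\Gamma\le\log(2d)$ for every source law $P$ and every test channel with $\E\,\dx=0$. The mean semantic distortion is $3/2-\E\,\Gamma$. Thus, for $1/2\le\D\le3/2$,
\[
\log(NM)+\tfrac32-\D-D(P\|P_X)\le R(P,\D)\le\log(NM)+\tfrac32-\D.
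\]
For the upper bound, output the fine view with probability $3/2-\D$, and otherwise a coarse view of a fixed kind with an erasure. It follows that $R$ is differentiable at $(P_X,1)$, with $\D_0=\lambda=1$ and $V_x=0$. Every test channel has $V_h=1/4$, the variance of $\one\{\hat u\ne u\}$.

\emph{Converse.} Let $\tau$ be the number of fine outputs. In \eqref{eq:ns}, take $F=2^\Gamma$ and let $\nu$ be uniform on the outputs whose set of fine positions is $T$. This gives $\E[2^\Gamma|T]\le2^{|T|}$, so $\Pb[\Gamma\le\tau\,|\,\tau]\ge1/2$. By \eqref{eq:succ},
\[
\epsilon_n^{\ea}(\D)\ge\tfrac12\Pb[n-\tau+\tau'>n\D]=b_n(\D)/2.
\]

\emph{Exponent.} Let $t=\lceil n(1-\D/2)\rceil$. Let $B(x)$ contain the single valid block that has fine views with gain one in the first $t$ positions, coarse views of a fixed kind with erasures elsewhere, and all $\hat u_i=0$. Let $P_A$ be uniform on the $(NM)^n2^t$ blocks of this form. By \eqref{eq:LA}, for any $\zeta\in[0,1]$,
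\[
\epsilon_n(\D)\le\E\,2^{\zeta(t-\tau)}+\Pb[\tau'>n\D/2].
\]
For $1<\D\le4/3$ we may take $2^{\zeta}=\D/(2-\D)$. Both terms are then $O(2^{-n\mathsf E_0(\D)})$.

\emph{Satisfiable case.} A satisfying assignment gives labelings $\sigma_\kappa$ that are admissible for every $e$. Send $(e,a,\mu,b)$ with $a_\kappa=\sigma_\kappa(v_\kappa(e))$. On a coarse output, the decoder computes $a_\kappa$ and $\mu$, and outputs the coarse view and an erasure. On a fine output, it uses the fine view for both reconstructions. Then $\Gamma=\tau$, and the excess-distortion probability is $b_n(\D)$.

\section{Proof of Theorem \ref{thm:two}}\label{app:two}
\emph{Parameters.} Let $\rho=\gamma/4$ and $r=\lceil2+42/\gamma^2\rceil$, which fixes $K$. Put
\[
\theta=\frac\rho2(2K+1)^{-3s},\qquad \Xi=2^{3s+1}\theta^{-2},\qquad c_0=6+2\log\frac1\rho+6\log(2K+1).
\]
Then $\log(1/\theta)\le\log\Xi\le c_0s$. Choose $M$ with $\log M\ge4c_0(2K+1)$. Then choose $\ell\ge\ell_0(r)$ so large that
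\begin{equation}\label{eq:par}
\log d_0\ge\max\big\{20/\rho+4,\ \ 2(2K+1)(\log M+2c_0+1)\big\}.
\end{equation}
Write $t=|T|$, $I=T'\setminus T$ and $m=|I|\le s$. Asymptotic notation refers to $s\to\infty$ for a fixed system, and is uniform in $n$, $T$, $T'$ and the code.

Say that an observation $\Omega$ has \emph{ratio} $\Lambda$ if $P_{\Omega|X^n=x}\le\Lambda\nu$ for all $x$ and some law $\nu$. In that case every $F\ge0$ satisfies
\begin{equation}\label{eq:cp}
\E\,F(X^n,\Omega)\le\Lambda\max_{z}\E\,F(X^n,z).
\end{equation}
Random processing of $\Omega$ preserves the ratio. The observation $Z_T$ has ratio $\Lambda_T=(NM)^n2^{|T|}$.

Write $Z_T=(O,U,\xi)$. Here $O$ consists of the outputs outside $I$, which are shared with $Z_{T'}$, while $U=(\kappa_i,v_{\kappa_i}(e_i))_{i\in I}$ and $\xi=(\xi_i)_{i\in I}$. In this appendix, $(e_i,a_i,\mu_i,b_i)$ denotes the \emph{channel input}, which is an arbitrary function of $X^n$. Let $\alpha=(a_{i,\kappa_i})_{i\in I}$. Let $J,G$ and $J',G'$ be the quantities of Appendix~\ref{app:basic} for the blocks decoded from $Z_T$ and $Z_{T'}$.

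\emph{Step 1: guesses contribute little.} Apply \eqref{eq:count}, \eqref{eq:cp} and Markov's inequality, with $\vartheta=1$ and $\vartheta=d_0$. Outside an event of probability $o(1)$, validity of both blocks implies
\[
|J|\le t+\gamma s/4,\qquad |J|-|T|+G\log d_0\le s,\qquad |J'|-|T'|+G'\log d_0\le s.
\]
On the event in \eqref{eq:two}, we have $|J|+G\ge|T|-s$ and $|J'|+G'\ge t+\gamma s\ge|T'|-s$. Therefore $G,G'\le2s/(\log d_0-1)\le\gamma s/4$. It follows that $|J|\ge t-2s$ and $|J'|\ge t+3\gamma s/4$. Define
\[
\mathcal A=\{Z_T\text{ gives a valid block},\ |J|\ge t-2s\},\qquad
\mathcal A'=\{Z_{T'}\text{ gives a valid block},\ |J'\setminus J|\ge\gamma s/2\}.
\]
It suffices to prove that $\Pb[\mathcal A\cap\mathcal A']\le3\rho+o(1)$.

\emph{Step 2: decoding cells are small.} For fixed $(O,U)$, partition the possible values of $\xi$ into \emph{cells} according to the decoded block $\hat x^n$. Let $\nu$ be the uniform law on these values. A cell $\mathcal C$ is \emph{light} if $\nu(\mathcal C)\le2^{3s}M^{-m}$. At most $M^m2^{-3s}$ cells are not light.

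The observation $(O,U)$ has ratio $\Lambda_TM^{-m}$. A fixed block with $|J|\ge t-2s$ is valid with probability at most $2^{2s}/\Lambda_T$. Apply \eqref{eq:cp} to the number of valid blocks of this form whose cells are not light. This shows that $\Pb[\mathcal A\setminus\mathcal B]\le2^{-s}$, where $\mathcal B$ is the event that $\mathcal A$ holds and $\xi$ lies in a light cell.

\emph{Step 3: some light cell is likely.} Given $(X^n,O,\kappa_I)$, only $\xi$ is random. Call this triple \emph{stable} if some light cell has conditional probability at least $\theta$. We claim that
\begin{equation}\label{eq:stable}
\Pb[\mathcal B,\ \text{not stable}]\le\rho+2^{1-s}.
\end{equation}
Triples for which $\mathcal B$ has conditional probability below $\rho$ contribute at most $\rho$. Call the remaining unstable triples \emph{exceptional}.

Draw $L=\lceil20s/\rho\rceil$ conditionally independent copies of $\xi$, one after another. A copy is \emph{good} if $\mathcal B$ holds for it. A source position is \emph{split} if two good copies give views of different kinds there. Fix an exceptional triple. Each copy is good with probability at least $\rho$. Suppose that a good copy has occurred and that at most $3s$ positions are split. A valid block $\hat x^n$ is determined by $X^n$ and its list of kinds. So at most $(2K+1)^{3s}$ valid blocks would split no new position. By instability, the next copy is good and equal to a given one of these blocks with probability less than $\theta$. It therefore splits a new position with probability at least $\rho/2$. The expected number of copies needed to split more than $3s$ positions is at most $(6s+3)/\rho\le L/2$. Thus $L$ copies do so with probability at least $1/2$.

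We now bound the unconditional probability of more than $3s$ splits. The observation consisting of $(O,U)$ and the $L$ copies is a random function of $(O,U,\alpha,\mu_I)$, so it has ratio $\Lambda_Tq^m$. Fix its value. Consider a subset of the copies whose first block has $|J|\ge t-2s$ and whose kinds disagree in more than $3s$ positions. Given one view of a source letter, a fixed view of another kind is correct with probability at most $1/d_0$, by Lemma~\ref{lem:struct}(a). All blocks of the subset are therefore valid with probability at most $2^{2s}d_0^{-3s}/\Lambda_T$. There are at most $2^L$ subsets. By \eqref{eq:cp}, \eqref{eq:par} and $q\le d_0^2$, more than $3s$ splits occur with probability at most
\[
2^{L+2s}q^md_0^{-3s}\le2^{L+2s}d_0^{-s}\le2^{-s}.
\]
Exceptional triples thus have probability at most $2^{1-s}$, which proves \eqref{eq:stable}.

\emph{Step 4: a short list of labels.} Given $(\alpha,\mu_I)$, the density of $\xi$ with respect to $\nu$ is
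\[
\psi_{\alpha,\mu}(\xi)=M^m\,\one\{\xi_i(\alpha_i)=\mu_i\text{ for all }i\in I\}.
\]
Distinct entries of a uniform table are independent. So, with $\mathrm{dist}$ denoting Hamming distance,
\[
\langle\psi_{\alpha,\mu},\psi_{\alpha',\mu'}\rangle_\nu\le M^{m-\mathrm{dist}(\alpha,\alpha')}.
\]
Say that $\alpha$ \emph{fits} a light cell $\mathcal C$ if $\langle\psi_{\alpha,\mu},\one_{\mathcal C}\rangle_\nu\ge\theta$ for some $\mu$. Suppose that $h$ vectors fit $\mathcal C$ and have pairwise distances at least $\log\Xi/\log M$. The Cauchy--Schwarz inequality, applied to $\one_{\mathcal C}$ and the sum of their densities, gives
\[
(h\theta)^2\le2^{3s}\big(h+h^2/\Xi\big)=2^{3s}h+(h\theta)^2/2.
\]
Hence $h\le\Xi$. By taking a maximal such family, we see that at most $\Xi\,2^mq^{\log\Xi/\log M}$ vectors fit $\mathcal C$. A cell that some vector fits has $\nu(\mathcal C)\ge\theta M^{-m}$, so there are at most $M^m/\theta$ such cells.

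Let $\mathcal L(O,U)$ be the set of vectors that fit some light cell. It contains the true $\alpha$ whenever the triple is stable. By the choice of $M$ and \eqref{eq:par},
\begin{equation}\label{eq:list}
\log|\mathcal L(O,U)|\le s\Big(\log M+2c_0+1+\frac{2c_0\log d_0}{\log M}\Big)\le\frac{s\log d_0}{2K+1}.
\end{equation}

\emph{Step 5: a short list of inputs.} Let $\mathcal S$ be the event that, given $(X^n,O)$, the triple is stable with probability at least $\rho$. Then $\Pb[\text{stable},\ \mathcal S^c]\le\rho$. If $\mathcal S$ has probability zero, we are done. Otherwise condition on $\mathcal S$ and on the value of $O$. Under this conditioning, $\kappa_I$ is still uniform and independent of $X^n$.

Let $\kappa_I'$ be a vector nearest to $\kappa_I$ that makes the triple stable, and let $U',\alpha'$ be the corresponding vectors. The bounded differences inequality \cite{McDiarmid}, applied to the distance from a set of measure at least $\rho$, gives
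\[
\E\,\mathrm{dist}(\kappa_I,\kappa_I')\le\sqrt{(m/2)\ln(1/\rho)}.
\]
We can describe $\alpha$ from $U$ in two parts. The first lists the positions with $\kappa_i\ne\kappa'_i$, together with $U_i'$ and $\alpha_i$ at those positions. It has entropy $O(\sqrt s\log s)$ and determines $U'$. The second is the index of $\alpha'$ in $\mathcal L(O,U')$. By \eqref{eq:list},
\[
H(\alpha|U,O,\mathcal S)\le\frac{s\log d_0}{2K+1}+o(s).
\]
Now \eqref{eq:ent} gives $H(e_I|U,O,\mathcal S)\le5s\log d_0$ for large $s$. Apply Markov's inequality to $-\log\Pb[e_I|U,O,\mathcal S]$. We obtain lists $\mathcal M(O,U)$ with
\begin{equation}\label{eq:inputs}
|\mathcal M(O,U)|\le d_0^{5s/\rho},\qquad \Pb[\mathcal S,\ e_I\notin\mathcal M(O,U)]\le\rho.
\end{equation}

\emph{Step 6: few views can change.} The output $Z_{T'}$ is determined by $O$ and $(e_I,\mu_I,b_I)$. If $e_I\in\mathcal M(O,U)$, it therefore lies in a list of at most $(2M)^sd_0^{5s/\rho}$ candidates determined by $Z_T$. Fix a value of $Z_T$ with $|J|\ge t-2s$ and a candidate with $|J'\setminus J|\ge\gamma s/2$. Given a coarse view, a fixed fine view is correct with probability at most $d_0^3/d=d_0^{2-r}$. So both decoded blocks are valid with probability at most $2^{2s}d_0^{-(r-2)\gamma s/2}/\Lambda_T$. By \eqref{eq:cp},
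\[
\Pb[\mathcal A\cap\mathcal A',\ e_I\in\mathcal M(O,U)]\le\big(8M\,d_0^{\,5/\rho-(r-2)\gamma/2}\big)^s\le(8M/d_0)^s\le2^{-s}.
\]
Adding the exceptional probabilities of Steps 2, 3 and 5 gives $\Pb[\mathcal A\cap\mathcal A']\le3\rho+o(1)$. Since $3\rho<\gamma$, the theorem follows.

\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}
Choose $\gamma\le1/2$ small in terms of $\delta$, as specified below, and take $r,M,\ell$ from Theorem~\ref{thm:two}. Convert the formula to a constraint system that is satisfiable or far, and enlarge it by disjoint copies if necessary. Then build the system of Section~\ref{sec:system}. The numbers $r,K,M,\ell,q$ are constants, so all tables have polynomial size. The maps $\varphi_k$ can be sampled in polynomial time with negligible error.

By Lemmas~\ref{lem:struct} and \ref{lem:basic} and Theorem~\ref{thm:gen}, three claims remain for a far system: \eqref{eq:no1}, the lower bound on $\cV$, and the upper bound on $\mathsf E$.

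Fix a code. Draw a uniform ordering of $[n]$, and let $\Gamma_t=\Gamma(T_t)$, where $T_t$ consists of its first $t$ elements. The actual score can be realized as $\Gamma_\tau$. Here $\tau$ and $\tau'$ are $\mathrm{Bin}(n,\frac12)$, and $\tau$, $\tau'$ and the process $(\Gamma_t)$ are independent. By Theorem~\ref{thm:two},
\begin{equation}\label{eq:path}
\Pb[\Gamma_t\ge t-s,\ \Gamma_{t'}\ge t+\gamma s]\le\gamma\qquad(t\le t'\le t+s,\ s\ge s_0).
\end{equation}

\emph{Fixed excess-distortion probability.} Choose $B\ge1$ with $4Q(B)\le\delta/2$. For $c>B$ the right side of \eqref{eq:no1} is negative, so let $0<c\le B$. Put $s=\lceil3B\sqrt n\rceil$ and $w=\lceil\gamma^{1/3}s\rceil$. Let $\mathcal W$ be the set of integers within $B\sqrt n$ of $n/2$.

For each residue $p$ modulo $w$, let $\Theta_p$ be the least $t\in\mathcal W$ with $t\equiv p$ and $\Gamma_t\ge t-s$, or $\infty$ if there is none. A residue class meets $\mathcal W$ in at most $2\gamma^{-1/3}$ points. By \eqref{eq:path} and a union bound over pairs, the following holds for each $p$, except with probability $4\gamma^{1/3}$: every $t'\ge\Theta_p$ in $\mathcal W$ with $t'\equiv p$ has $\Gamma_{t'}<\Theta_p+\gamma s$.

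Suppose that this holds for the residue $p$ of $\tau$, that $\tau,\tau'\in\mathcal W$, and that the code succeeds. By \eqref{eq:succ}, $\Gamma_\tau\ge\tau'-c\sqrt n\ge\tau-s$. Hence
\[
\tau\ge\Theta_p\qquad\text{and}\qquad\tau'\le\Theta_p+\gamma s+c\sqrt n.
\]
The sums of a nonnegative unimodal sequence over two residue classes differ by at most its largest term. Thus $\Pb[\tau\ge t,\ \tau\equiv p]\le\Pb[\tau\ge t]/w+n^{-1/2}$ for all $t$. Condition on the process $(\Gamma_t)$ and sum over $p$. The success probability is at most
\[
\max_t\Pb[\tau\ge t]\,\Pb[\tau'\le t+\gamma s+c\sqrt n]+\frac w{\sqrt n}+4\gamma^{1/3}+2\Pb[\tau\notin\mathcal W].
\]
By the central limit theorem and log-concavity of $\Phi$, this converges to
\[
\Phi(c+3B\gamma)^2+(3B+4)\gamma^{1/3}+4Q(2B).
\]
For small $\gamma$ the limit is at most $\Phi(c)^2+\delta$, uniformly in $c$. This proves \eqref{eq:no1}.

\emph{Dispersion and exponent.} Let $\Delta=n(\D-1)$, where either $\D=1+c/\sqrt n$ or $\D\in(1,4/3]$ is fixed, and let $n$ be large. Put $s=\lceil\Delta/2\rceil$. For integers $0\le i<\sqrt n$, put $t_i'=\lfloor n/2\rfloor-i$ and $t_i=t_i'-s$. By \eqref{eq:path},
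\[
\Pb[\Gamma_{t_i}<t_i-s]+\Pb[\Gamma_{t_i'}<t_i+\gamma s]\ge1/2.
\]
By \eqref{eq:succ}, the first event causes failure when $\tau=t_i$ and $\tau'\ge n/2$. The second causes failure when $\tau=t_i'$ and $\tau'\ge n/2+(1+\gamma)s$. Each value of $\tau$ is used at most twice, so
\begin{equation}\label{eq:tail}
\epsilon_n(\D)\ge\frac14\sum_{0\le i<\sqrt n}\min\Big\{\tfrac12\Pb[\tau=t_i],\ \ \Pb[\tau=t_i']\,\Pb\big[\tau'\ge\tfrac n2+(1+\gamma)s\big]\Big\}.
\end{equation}

For $\D=1+c/\sqrt n$, the local and ordinary central limit theorems show that the lower limit of the right side is at least an absolute positive constant times
\[
\min\big\{\exp(-(c+2)^2/2),\ Q((1+\gamma)c)\big\}.
\]
Letting $c\to\infty$ gives $\cV\ge(1+\gamma)^{-2}$, which is at least $1-\delta$ for small $\gamma$.

For fixed $\D$, Stirling's formula and \eqref{eq:tail} give $\mathsf E(\D)\le\mathsf E_0\big(1+(1+\gamma)(\D-1)\big)$. The function $\mathsf E_0(1+x)/x^2$ extends to a positive continuous function on $[0,1]$. For small $\gamma$, the last bound is therefore at most $(1+\delta)\mathsf E_0(\D)$ for all $\D\in(1,4/3]$. This completes the proof.

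\end{document}
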